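# Reference-Regime Training of Dual Martingales for Optimal Switching: A Consistency Criterion and Collapse to Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of an optimal switching problem carries one martingale per regime. The DeepMartingale solver of Ye and Wong fits all of them, backward in time, from the loss of a single reference regime. We ask what this procedure computes. Over unrestricted martingales, training with vanishing tolerance can converge to every number between the true value and the value of a problem in which round trips between regimes are free. This holds for both proposed losses, and for the upper-bound loss there are no other limits. For any set of reference regimes, we give a necessary and sufficient condition for consistency of the $L^2$-surrogate loss. The condition fails whenever an optimal strategy leaves a non-reference regime, and it holds when the reference is drawn at random. Over the DeepMartingale class, even exact minimizers fail. For a two-regime model with a start-up cost, driven by an elliptic diffusion in any dimension, we prove that training with the upper-bound loss collapses as the grid is refined. The difference of the two martingales tends to zero, and the bound approaches the perfect-information value.

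**MSC codes.** 93E20, 60G40, 65C05, 68T07

## 1. Introduction

Martingale duality bounds the value of a control problem from above by revealing the future to the controller and charging a penalty for it [10, 8, 6]. The zero penalty gives the perfect-information value, and the Doob martingale gives the true value. Pure dual methods look for a good penalty without solving the primal problem, usually one date at a time and backward from maturity [11, 12, 1, 13].

Ye and Wong [14] carried this approach to optimal switching, where each regime has its own martingale. Their convergence results concern minimization over all dates at once. Their algorithm [14, Section 5.1] instead works date by date, and it trains every martingale on the loss of one *reference regime*. They support this choice by experiments and by the heuristic that the Doob martingales are optimal for all regimes simultaneously. We ask whether one reference regime is enough, and what is computed when it is not.

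The closest earlier work concerns optimal stopping. Optimal dual martingales are far from unique [12, 4]. Alfonsi, Kebaier and Lelong [1, Remark 1.7] point out that backward minimizers of the upper bound are not known to be globally optimal, and they avoid the issue with a strictly convex loss. For switching, we show that a quadratic loss does not restore consistency when it is applied at one regime. We know of no earlier result that identifies the limits of an inconsistent backward dual scheme, for stopping or for switching.

**The contributions are the following.**

- (i) On a general filtration, an explicit min–max recursion describes values that reference-regime training can attain. It gives the exact set of limits for one reference and the upper-bound loss. It also gives an exact consistency criterion for any reference set and the surrogate loss (Theorem 3.2).
- (ii) Over subgrid stochastic integrals, exact minimizers of the upper-bound loss give all regimes the same martingale increment wherever the reference regime pays most. This forces an explicit duality gap for any number of regimes (Proposition 4.3).
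- (iii) In a two-regime model this loss of the hedge spreads to the whole state space. Exact training is then asymptotically no better than using no penalty, however fine the subgrid (Theorem 4.5). The same holds for optimal stopping (Corollary 4.7).

Section 2 defines the training problem. Section 3 treats unrestricted martingales, and Section 4 treats the DeepMartingale class. Section 5 states the scope of the results. Proofs are in Appendix A.

### 1.1. Notations

We work on $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with $\mathcal F_0$ trivial. The dates are $t_n=nh$, where $h=T/N$, and $\mathbb E_n,\mathbb P_n$ denote conditioning on $\mathcal F_{t_n}$. The regimes are $\mathcal J=\{1,\dots,J\}$. Inequalities in $\mathbb R^J$ are componentwise, and $|\cdot|_\infty$ is the maximum norm. We write $x^\pm=\max(\pm x,0)$ and
$$\mathcal P_n:=\{\xi\in L^2(\mathcal F_{t_{n+1}}):\ \mathbb E_n\xi=0\}.$$
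A family of martingales $M=(M^j)_{j\in\mathcal J}$ starting at zero is identified with its increments $\xi_n\in\mathcal P_n^J$, $0\le n<N$.

## 2. Problem formulation

### 2.1. Optimal switching and its dual

The data are period payoffs $r_n^i=\int_{t_n}^{t_{n+1}}f^i(s)\,ds$, terminal payoffs $\Phi^i$, and adapted switching costs $l_{ij}(t_n)$, all square integrable. As in [14], the costs satisfy the strict triangular condition
$$l_{ii}=0,\qquad l_{ij}+l_{jk}>l_{ik}\quad(i\ne j,\ j\ne k).\tag{2.1}$$
A regime path $j=(j_n)_{n<N}$ with $j_{-1}=i$ earns
$$R(j):=\sum_{n<N}\big(r_n^{j_n}-l_{j_{n-1}j_n}(t_n)\big)+\Phi^{j_{N-1}}.$$
A *strategy* is an adapted path $\pi$. The value and the dual bound are
$$Y_0^i=\max_\pi\mathbb E R(\pi),\qquad U_0^i(M)=\max_j\Big\{R(j)-\sum_{n<N}\xi_n^{j_n}\Big\}.$$

Put $(\mathcal T_nq)^i:=\max_j\{q^j-l_{ij}(t_n)\}$. This operator is monotone, convex and 1-Lipschitz for $|\cdot|_\infty$. The primal and dual recursions [14, Proposition 3.13, Theorem 3.10] start from $Y_N=U_N=\Phi$ and read
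$$Y_n=\mathcal T_n\mathbb E_n[r_n+Y_{n+1}],\qquad U_n(M)=\mathcal T_n\big(r_n-\xi_n+U_{n+1}(M)\big).\tag{2.2}$$
Jensen's inequality gives weak duality, $\mathbb E_nU_n(M)\ge Y_n$. The Doob increments $\xi_n=r_n+Y_{n+1}-\mathbb E_n[r_n+Y_{n+1}]$ give $U_n=Y_n$. By (2.1),
$$(\mathcal T_nq)^j\le(\mathcal T_nq)^i+l_{ij}(t_n).\tag{2.3}$$

### 2.2. Reference-regime training

Fix a nonempty set $\mathcal I\subset\mathcal J$ of reference regimes. Fix also baselines $\eta_n^a\in L^2(\mathcal F_{t_n})$ with $\eta_n^a\le Y_n^a$. The losses at date $n$ are
$$\sum_{a\in\mathcal I}\mathbb E\,U_n^a(M)\qquad\text{(upper-bound loss)},\tag{D1}$$
$$\sum_{a\in\mathcal I}\mathbb E\,|U_n^a(M)-\eta_n^a|^2\qquad\text{(surrogate loss)}.\tag{D2}$$
For $|\mathcal I|=1$ these are the losses of [14, Problem 4.1].

**Definition 2.1.** Fix a loss and classes $\mathcal C_n\subset\mathcal P_n^J$. A family $M$ with $\xi_n\in\mathcal C_n$ is an *$\varepsilon$-solution* if, for each $n$, no change of $\xi_n$ within $\mathcal C_n$ lowers the date-$n$ loss by more than $\varepsilon$. It is an *exact solution* if $\varepsilon=0$.

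A *training sequence* is a sequence of $\varepsilon_m$-solutions with $\varepsilon_m\to0$. Training is *consistent* if $\mathbb EU_n^a\to\mathbb EY_n^a$ along every training sequence, for all $n$ and all $a\in\mathcal I$.

Consistency thus asks for correct values only at the reference regimes.

## 3. Consistency over unrestricted martingales

In this section $\mathcal C_n=\mathcal P_n^J$. We use the following assumption, which holds in Brownian and Brownian–Poisson filtrations.

**Assumption 3.1.** For each $n<N$ and $p\in(0,1)$ there is $A\in\mathcal F_{t_{n+1}}$ with $\mathbb P_n(A)=p$.

### 3.1. The relaxed recursion

The losses constrain a non-reference regime only through (2.3). We therefore give each regime the largest value that (2.3) permits:
$$(\widehat{\mathcal T}_nq)^i:=\min_{a\in\mathcal I}\big\{(\mathcal T_nq)^a+l_{ai}(t_n)\big\},\qquad \widehat Y_N:=\Phi,\qquad \widehat Y_n:=\widehat{\mathcal T}_n\mathbb E_n[r_n+\widehat Y_{n+1}].$$
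Then $\widehat Y\ge Y$.

For $\mathcal I=\{a\}$, this is the switching problem with costs $l_{aj}-l_{ai}$. The cost of entering a regime is refunded on leaving it. If the costs are constant, then
$$\widehat Y_0^a=\sum_{n=0}^{N-2}\mathbb E\max_j\mathbb E_nr_n^j+\mathbb E\max_j\big\{\mathbb E_{N-1}[r_{N-1}^j+\Phi^j]-l_{aj}\big\},$$
so only one switching cost is paid over the whole horizon.

### 3.2. Attainable values and the consistency criterion

**Theorem 3.2 (Limits of reference-regime training).** *Let Assumption 3.1 hold.*

*(i) For each $a\in\mathcal I$, $n<N$ and $v\in[\mathbb EY_n^a,\mathbb E\widehat Y_n^a]$, there is a sequence that is a training sequence for both losses and along which $\mathbb EU_n^a\to v$.*

*(ii) If $\mathcal I=\{a\}$, every $\varepsilon$-solution of* (D1) *satisfies $Y_0^a\le\mathbb EU_0^a\le\widehat Y_0^a+N\varepsilon$. Hence the set of limits of $\mathbb EU_0^a$ along training sequences is exactly $[Y_0^a,\widehat Y_0^a]$.*

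*(iii) Training with* (D2) *is consistent if and only if $\widehat Y_n^a=Y_n^a$ a.s. for all $n$ and all $a\in\mathcal I$. In that case $U_n^a\to Y_n^a$ in $L^2$ along every training sequence.*

**Corollary 3.3.** *Let Assumption 3.1 hold.*

*(i) Suppose that an optimal strategy from some $a\in\mathcal I$ switches out of a regime in $\mathcal J\setminus\mathcal I$ with positive probability. Then $\widehat Y_0^a>Y_0^a$, and both losses are inconsistent.*

*(ii) Training with* (D2) *and $\mathcal I=\mathcal J$ is consistent.*

**Remark 3.4 (Random reference).** Up to the factor $J$, the loss in Corollary 3.3(ii) is obtained by drawing one reference regime uniformly and independently for each sample path. The repair therefore needs no additional network evaluations.

## 4. Exact minimizers over the DeepMartingale class

Theorem 3.2(i) selects unfavorable near-minimizers. One might hope that exact minimization over the stochastic integrals used in practice avoids them. We show that it does not.

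Let $\mathbb F$ be generated by a $d$-dimensional Brownian motion $W$. Let $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R^d$, with Lipschitz coefficients, and write $X_n:=X_{t_n}$. In this section the payoff rate is fixed at the decision date, so $r_n^i=hf^i(t_n,X_n)$.

Following [3, 14], split each period into $K$ equal steps $t_k^n$. For $Z\in(0,\infty]$, let $\mathcal C_n=\mathcal G_n^{K,Z}$ consist of the square-integrable increments
$$\xi_n^j=\sum_{k=0}^{K-1}z_{n,k}^j(X_n,X_{t_k^n})\cdot\Delta W_{t_k^n},\qquad z_{n,k}^j\text{ Borel},\quad\|z_{n,k}^j\|\le Z.$$
The input $X_n$ is included because it is part of the Markov state. For $K=1$, this is the parametrization [14, (4.3)] with left-point quadrature and unlimited network capacity.

### 4.1. Loss of the hedge

A subgrid integral cannot be bounded below unless it vanishes. We need this fact in a stable form.

**Lemma 4.1.** *Fix $n$, $K$, $A\in\mathcal F_{t_n}$ and $c\in L^1(\mathcal F_{t_n})$. Let $\zeta^m=\sum_{k<K}z_k^m\cdot\Delta W_{t_k^n}$ be bounded in $L^2$, with $z_k^m$ being $\mathcal F_{t_k^n}$-measurable. If $\mathbb E[(\zeta^m+c)^-1_A]\to0$, then $\zeta^m1_A\to0$ in probability. In particular, such a sum that is at least $-c$ on $A$ vanishes on $A$.*

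**Example 4.2 (Both losses fail for every $K$).** Take $X=W$ in dimension one, $T=N=J=2$ and $\mathcal I=\{1\}$. Let
$$l_{12}=0,\quad l_{21}=1,\quad r_0^2=1,\quad \Phi^2=-2\cdot1_{\{W_2>0\}},$$
and let all other payoffs be zero. The variable $V:=\mathbb P_1(W_2>0)$ is uniform on $(0,1)$. Hence $Y_1^1=0$, $Y_1^2=-\min(2V,1)$ and $Y_0^1=1/4$.

At date 1, zero increments give $U_1^1=0=Y_1^1$, so they minimize both losses. Every minimizer of (D1) has $\xi_1^2-\xi_1^1\ge-2$. Every minimizer of (D2) has $U_1^1=0$ by (A.3) below, so $\xi_1^1\ge0$ and $\xi_1^2\ge-2$. In both cases Lemma 4.1 gives $\xi_1^2=\xi_1^1$, and hence $U_1^2=-\xi_1^1-1_{\{W_2>0\}}$. Whatever is done at date 0,
$$\mathbb EU_0^1\ge1+\mathbb EU_1^2=\tfrac12=2Y_0^1.$$

For (D1) the mechanism is general. Let $O_n:=\{r_n^a\ge r_n^j\text{ for all }j\}$. For a strategy $\pi$, put
$$\mathcal W(\pi):=\{n:\ \text{for some }m>n,\ \pi_m=a\text{ and }O_n,\dots,O_{m-1}\text{ all occur}\}.$$

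**Proposition 4.3 (Unhedged region).** *Let the costs be nonnegative constants, $\Phi=0$ and $\mathcal I=\{a\}$. For any $K$ and $Z$, every exact solution of* (D1) *has $\xi_n^j=\xi_n^a$ on $O_n$ for all $j$ and $n$. Consequently, for every optimal strategy $\pi$ from a regime $i$,*
$$\mathbb EU_0^i(M)-Y_0^i\ \ge\ \mathbb E\sum_{n\in\mathcal W(\pi)}\big(r_n^a-r_n^{\pi_n}\big).$$

The right-hand side is the payoff that the optimal strategy gives up while it waits to return to the reference regime. It does not depend on $K$.

### 4.2. Collapse under grid refinement

**Assumption 4.4 (Start-up cost model).**

- (i) $J=2$, $\mathcal I=\{1\}$, $l_{12}=0$, $l_{21}=\delta>0$ and $\Phi=0$.
- (ii) $g:=f^2-f^1$ is a bounded Lipschitz function of $x$ alone, and it takes both signs.
- (iii) $\sigma$ and $\sigma^{-1}$ are bounded.

Regime 1 can be read as a running plant that shuts down for free and restarts at cost $\delta$. Let $\Pi_N:=\mathbb EU_0^1(0)$ be the perfect-information value. For $Z<\infty$, exact solutions of (D1) exist, because the loss is convex and continuous on a closed bounded convex subset of $L^2$.

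**Theorem 4.5 (Collapse to perfect information).** *Let Assumption 4.4 hold, fix $\alpha\in(0,1/2)$, and put $\kappa:=N^{-(1-2\alpha)/12}$. There are $C,c,N_0>0$, depending only on the model and on $\alpha$, with the following property. For all $N\ge N_0$, $K\ge1$ and $Z\le N^\alpha$, every exact solution $M$ of* (D1) *over $\mathcal G^{K,Z}$ satisfies*

*(i) $\mathbb E|M_T^2-M_T^1|^2\le C\kappa$;*

*(ii) $|\mathbb EU_0^1(M)-\Pi_N|\le C\sqrt\kappa$.*

*In addition,*

*(iii) $\Pi_N-Y_0^1\ge c$.*

*There is also $\varepsilon_0=\varepsilon_0(N,K,Z)>0$ such that (i) and (ii) hold for all $\varepsilon_0$-solutions.*

**Remark 4.6.** Only $M^2-M^1$ affects the mean of the bound, so (i) says that the effective penalty disappears. The cap on $Z$ is mild, since integrands of size $N^{1/2}$ produce increments of order one in a single period.

Networks with outputs projected onto the ball of radius $Z$ are dense in the class. The last statement of the theorem therefore covers large, accurately trained networks.

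It also covers (D2) with a sufficiently low baseline. Lowering $\eta$ by $A$ adds $2A\,\mathbb EU_n^1$ and a constant to that loss. If $B$ bounds the original loss over the class, every $1$-solution of the new loss is a $\frac{B+1}{2A}$-solution of (D1).

**Corollary 4.7 (Optimal stopping).** *Theorem 4.5 remains true for $\delta=\infty$, that is, when regime 2 is absorbing.*

With $f^2=0$, this is the stopping problem with reward $h\sum_{m<n}f^1(X_m)$. Then (D1) is the backward problem [1, (11)], [13, (3.5)], posed over subgrid integrals.

## 5. Scope of the results

Every trained family gives a valid upper bound. The bounds reported in [14] are therefore unaffected, as are the results there on minimization over all dates at once. What fails is the expectation that more capacity and more accurate backward training close the gap.

We do not quantify $\varepsilon_0$, which may be very small, and we do not analyze the regularizing effect of small networks or early stopping. The rate in Theorem 4.5 is not claimed to be sharp. Full collapse is proved only under Assumption 4.4, and for (D2) only with a low baseline. Corollary 3.3(ii) is a statement for fixed $N$.

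## Appendix A. Proofs

### A.1. Proof of results in Section 3

We drop the date from $\mathcal T$, $\widehat{\mathcal T}$ and $l$. For $q\in\mathbb R^J$,
$$q\le\mathcal Tq\le\widehat{\mathcal T}q=\mathcal T\widehat{\mathcal T}q,\qquad(\widehat{\mathcal T}q)^a=(\mathcal Tq)^a\quad(a\in\mathcal I).\tag{A.1}$$
The two inequalities follow from $l_{ii}=0$ and (2.3). The first equality holds because $(\widehat{\mathcal T}q)^j\le(\widehat{\mathcal T}q)^i+l_{ij}$. The second follows by taking $a$ itself in the minimum.

Moreover, $\widehat{\mathcal T}q-q$ has a zero coordinate. Indeed, if $j$ attains the maximum in $(\mathcal Tq)^a$ for some $a\in\mathcal I$, then $(\widehat{\mathcal T}q)^j\le(\mathcal Tq)^a+l_{aj}=q^j$.

**Proof of Theorem 3.2.**

*Step 1: proof of (i).* For $\lambda\in[0,1]$, set $y_N:=\Phi$ and
$$q_n:=\mathbb E_n[r_n+y_{n+1}],\qquad b_n:=\lambda(\widehat{\mathcal T}q_n-q_n),\qquad y_n:=\mathcal T(q_n+b_n).$$
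By (A.1), $b_n\ge0$ and $y_n^a=(\mathcal Tq_n)^a$ for $a\in\mathcal I$. Also $y=Y$ for $\lambda=0$ and $y=\widehat Y$ for $\lambda=1$. By backward induction, $\lambda\mapsto y_n$ is continuous in $L^2$. Choose $\lambda$ so that $\mathbb Ey_n^a=v$ at the given $n$ and $a$.

For each date take $A_n$ with $\mathbb P_n(A_n)=p$, and define $M^p$ by
$$\xi_n:=r_n+y_{n+1}-q_n+b_n\big(p^{-1}1_{A_n}-1\big)\in\mathcal P_n^J.$$
The last term has the form of the perturbations used for stopping in [12]. We have
$$r_n-\xi_n+y_{n+1}=q_n+b_n-p^{-1}b_n1_{A_n}.$$
Off $A_n$, the image of this vector under $\mathcal T$ is $y_n$. On $A_n$, its $i$th coordinate lies between $\min_j(q_n^j-l_{ij})$ and $y_n^i$, because $b_n$ has a zero coordinate. Hence, for some $B_n\in L^2(\mathcal F_{t_n})$ independent of $p$,
$$|U_n(M^p)-y_n|_\infty\le|U_{n+1}(M^p)-y_{n+1}|_\infty+B_n1_{A_n}.$$
Since $\mathbb E[B_n^21_{A_n}]=p\,\mathbb EB_n^2$, we get $U_n(M^p)\to y_n$ in $L^2$ as $p\to0$.

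It remains to check near-optimality. Replace $\xi_n$ by any competitor, and call the resulting date-$n$ bound $V$. Jensen's inequality and weak duality give
$$\mathbb E_nV\ge m^p:=\mathcal T\mathbb E_n[r_n+U_{n+1}(M^p)]\ge Y_n.$$
The competitor's losses are therefore at least $\sum_a\mathbb Em^{p,a}$ and $\sum_a\mathbb E|m^{p,a}-\eta_n^a|^2$, respectively. For $a\in\mathcal I$, $m^{p,a}\to(\mathcal Tq_n)^a=y_n^a$ in $L^2$. These lower bounds thus have the same limits as the losses of $M^p$. So $M^p$ is a training sequence for both losses as $p\to0$.

*Step 2: a competitor.* For any $M$, let $\Delta_n:=\max_{a\in\mathcal I}(U_n^a-\widehat Y_n^a)$. For $n<N$, (2.3) and (A.1) give
$$U_n^j\le\min_{a\in\mathcal I}(U_n^a+l_{aj})\le\widehat Y_n^j+\Delta_n\qquad(j\in\mathcal J).$$
The inequality $U_N^j\le\widehat Y_N^j+\Delta_N$ is trivial, with $\Delta_N=0$. Put $\hat q_n:=\mathbb E_n[r_n+\widehat Y_{n+1}]$ and replace $\xi_n$ by $r_n+\widehat Y_{n+1}-\hat q_n$. The resulting bound is $V=\mathcal T(\hat q_n+U_{n+1}-\widehat Y_{n+1})$. Hence, for $a\in\mathcal I$,
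$$\hat q_n^a+U_{n+1}^a-\widehat Y_{n+1}^a\le V^a\le\widehat Y_n^a+\Delta_{n+1}.\tag{A.2}$$

*Step 3: proof of (ii).* An $\varepsilon$-solution has $\mathbb EU_n^a\le\mathbb EV^a+\varepsilon$. By (A.2), $\mathbb E\Delta_n\le\mathbb E\Delta_{n+1}+\varepsilon$. Summing over $n$ gives the upper bound. Weak duality and (i) give the rest.

*Step 4: proof of (iii).* Necessity follows from (i) and $\widehat Y\ge Y$.

For sufficiency, take a training sequence. Suppose inductively that $U_{n+1}^a\to Y_{n+1}^a=\widehat Y_{n+1}^a$ in $L^2$ for all $a\in\mathcal I$. Then $\Delta_{n+1}\to0$ in $L^2$. By (A.2) and $\mathbb EV^a\ge\mathbb EY_n^a$,
$$\mathbb E|V^a-Y_n^a|\le2\,\mathbb E(V^a-Y_n^a)^+\to0.$$
Both outer terms in (A.2) converge in $L^2$, so $|V^a|^2$ is uniformly integrable and $V^a\to Y_n^a$ in $L^2$. The trained loss therefore has limit superior at most $\sum_a\mathbb E|Y_n^a-\eta_n^a|^2$.

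As in [14, Proposition 4.5], weak duality and $\eta_n^a\le Y_n^a$ give
$$\mathbb E|U_n^a-\eta_n^a|^2\ge\mathbb E|U_n^a-Y_n^a|^2+\mathbb E|Y_n^a-\eta_n^a|^2.\tag{A.3}$$
Hence $U_n^a\to Y_n^a$ in $L^2$, which closes the induction. ∎

**Proof of Corollary 3.3.** Put $\hat l_{ij}:=\max_{a\in\mathcal I}(l_{aj}-l_{ai})$. This is the landmark lower bound used in shortest-path computations [7]. By (2.1), $\hat l_{ij}\le l_{ij}$, with strict inequality when $i\notin\mathcal I$ and $j\ne i$.

By definition, $(\widehat{\mathcal T}q)^i\ge q^j-\hat l_{ij}$ for all $j$. Iterating along an optimal strategy $\pi$ from $a$ yields
$$\widehat Y_0^a\ge Y_0^a+\mathbb E\sum_{n<N}(l-\hat l)_{\pi_{n-1}\pi_n}(t_n).$$
With Theorem 3.2(i), this proves (i). If $\mathcal I=\mathcal J$, then $\widehat{\mathcal T}=\mathcal T$ by (A.1), and Theorem 3.2(iii) gives (ii). ∎

### A.2. Proof of results in Section 4

**Proof of Lemma 4.1.** Let $\zeta_k^m:=\mathbb E[\zeta^m\mid\mathcal F_{t_k^n}]$. By Jensen's inequality, $\mathbb E[(\zeta_{k+1}^m+c)^-1_A]\to0$. Given $\mathcal F_{t_k^n}$, the variable $\zeta_{k+1}^m$ is Gaussian with mean $\zeta_k^m$ and variance $\|z_k^m\|^2h/K$.

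Fix $u,B>0$ and consider the event $A\cap\{\|z_k^m\|\ge u,\ \zeta_k^m+c\le B\}$. On it, the conditional mean of $(\zeta_{k+1}^m+c)^-$ is at least a positive constant independent of $m$. The probability of this event therefore tends to zero. Since $\zeta_k^m+c$ is bounded in $L^1$ and $B$ is arbitrary, $z_k^m1_A\to0$ in probability for each $k$. ∎

**Proof of Proposition 4.3.** Put $S_n^j:=U_n^a+l_{aj}-U_n^j$. Then $0\le S_n^j\le l_{aj}+l_{ja}$, by (2.3) for $n<N$ and directly for $n=N$. By (2.2),
$$U_n^a=r_n^a-\xi_n^a+U_{n+1}^a+\max_j\big\{r_n^j-r_n^a-(\xi_n^j-\xi_n^a)-S_{n+1}^j\big\}.$$
The maximum is nonnegative, since its term $j=a$ is zero. It is the only part whose mean depends on $\xi_n$.

Replacing every $\xi_n^j$ by $\xi_n^a$ on $O_n$ stays in the class and makes the maximum zero there. For an exact solution it is therefore already zero on $O_n$. This gives
$$\xi_n^j-\xi_n^a\ge r_n^j-r_n^a-l_{aj}-l_{ja}\quad\text{on }O_n,$$
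and Lemma 4.1 proves the first claim.

Define a path by $j_n:=a$ for $n\in\mathcal W(\pi)$ and $j_n:=\pi_n$ otherwise. By the first claim it has the same penalty as $\pi$, and that penalty has mean zero. Each maximal interval of $\mathcal W(\pi)$ is immediately followed by a date at which $\pi$ equals $a$. By (2.1), $j$ therefore pays no more in switching costs than $\pi$. Inserting $j$ into the definition of $U_0^i(M)$ and taking expectations proves the bound. ∎

**Proof of Theorem 4.5.** Below, $C$ depends only on the model and on $\alpha$, and $N$ is large.

*Step 1: reduction to a reflected recursion.* Put
$$g_n:=g(X_n),\qquad\zeta_n:=\xi_n^2-\xi_n^1,\qquad H_n:=\sum_{m<n}\zeta_m,\qquad S_n:=U_n^1-U_n^2.$$
By (2.2),
$$S_N=0,\qquad S_n=\min\{\delta,\ (S_{n+1}+\zeta_n-g_nh)^+\}.\tag{A.4}$$
Up to a term independent of $\xi_n$, the loss is $\mathbb E(g_nh-\zeta_n-S_{n+1})^+$. Its conditional excess over the choice $\zeta_n=0$ is
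$$\Xi_n:=\mathbb E_n(g_nh-\zeta_n-S_{n+1})^+-\mathbb E_n(g_nh-S_{n+1})^+.$$
By the Markov property, $\Xi_n$ is a function of $X_n$. Replacing $\xi_n^2$ by $\xi_n^1$ on $\{\Xi_n>0\}$ therefore stays in the class. Using also $0\le S_{n+1}\le\delta$, we find that every $\varepsilon$-solution satisfies
$$\mathbb E\,\Xi_n^+\le\varepsilon,\qquad\Xi_n\ge\mathbb E_n(\zeta_n+\delta+h\|g\|_\infty)^-\ \text{ on }\{g_n\le0\}.\tag{A.5}$$
By Lemma 4.1, an exact solution therefore satisfies
$$\zeta_n=0\ \text{ on }\{g_n\le0\},\qquad\Xi_n\le e^{-N}.\tag{A.6}$$
Steps 2–4 use only (A.4), (A.6) and the bound $2N^\alpha$ on the integrand of $\zeta_n$.

*Step 2: an exponential inequality.* Set $\beta:=\kappa^{-3}$ and $\rho:=\kappa^4$, so that $\beta\rho=\kappa$. Note that $h\le N^{2\alpha}h=T\kappa^{12}$. The exponential martingale inequality gives
$$\mathbb P_n(|\zeta_n|>\rho)\le p:=2\exp\big(-\kappa^{-4}/(8T)\big).$$
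For each fixed $C$, both $pe^{C\beta}$ and $e^{-N+C\beta}$ decay faster than every power of $N$. Let $\bar\zeta_n$ be $\zeta_n$ clipped to $[-\rho,\rho]$. Since $\mathbb E_n\zeta_n^4\le C$, the Cauchy–Schwarz inequality gives
$$\mathbb E_n|\zeta_n-\bar\zeta_n|^2\le h^4,\qquad|\mathbb E_n\bar\zeta_n|\le h^2.\tag{A.7}$$

The process $S$ is not adapted. We work with its adapted soft minimum
$$s_n:=-\beta^{-1}\log\mathbb E_ne^{-\beta S_n}\in[0,\delta].$$
Put $\chi_n:=\mathbb E_ne^{-\beta(S_{n+1}+\bar\zeta_n)}=\mathbb E_ne^{-\beta(s_{n+1}+\bar\zeta_n)}$. We claim that
$$e^{-\beta s_n}\ge e^{-\beta e_n}\chi_n,\qquad\text{where } e_n:=(g_n^-+C\kappa)h.\tag{A.8}$$

On $\{g_n\le0\}$ this is immediate, because $\zeta_n=0$ and $S_n\le S_{n+1}+g_n^-h$.

On $\{g_n>0\}$, put $\gamma:=g_nh\le\rho$ and $y:=S_{n+1}+\zeta_n-\gamma$. If $|\zeta_n|\le\rho$, then $\beta y^-\le2\kappa$, and so
$$e^{-\beta S_n}\ge e^{-\beta y^+}=e^{-\beta y}-(e^{\beta y^-}-1)\ge e^{-\beta y}-\beta e^{2\kappa}y^-.$$
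Taking conditional expectations over the event $\{|\zeta_n|\le\rho\}$ gives
$$e^{-\beta s_n}\ge e^{\beta\gamma}(\chi_n-e^\kappa p)-\beta e^{2\kappa}\,\mathbb E_ny^-.$$
For $S\ge0$ we have $(\gamma-S)^+\le\gamma e^{\beta(\gamma-S)}$. Hence (A.6) yields
$$\mathbb E_ny^-\le\mathbb E_n(\gamma-S_{n+1})^++e^{-N}\le\gamma e^{\beta\gamma+\kappa}\chi_n+e^{-N}.$$
Since $\chi_n\ge e^{-C\beta}$, the last two displays give
$$e^{-\beta s_n}\ge e^{\beta\gamma}\chi_n(1-u),\qquad u:=\beta\gamma e^{3\kappa}+h^2\le C\beta h\le\tfrac12.$$
Finally, $\log(1-u)\ge-u-u^2$ and $\beta h\le T\kappa^9$, so
$$\beta\gamma+\log(1-u)\ge-\beta\gamma(e^{3\kappa}-1)-h^2-C\beta^2h^2\ge-C\beta\kappa h.$$
This proves (A.8). By Jensen's inequality and (A.7), it implies
$$s_n\le\mathbb E_ns_{n+1}+e_n+h^2.\tag{A.9}$$

*Step 3: the soft minimum is small.* Translate the state so that $g(0)>0$. Then $g^-(x)\le L\|x\|$, where $L$ is the Lipschitz constant of $g$. Let $w(x):=1+\|x\|^2$. We prove that, for $b\ge1$,
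$$s_{n+1}\le\kappa b\,w(X_{n+1})\quad\Longrightarrow\quad s_n\le\kappa b(1+Ch)\,w(X_n).\tag{A.10}$$
The idea is that where the penalty is absent, we may steer $X$ toward the origin at an entropy cost. The tool is the elementary half of the variational formula in [5].

Write $x=X_n$ and let $0\le\theta h\le1$. Let $Q$ be the Girsanov measure that adds the drift $-\theta x$ to $X$ on $[t_n,t_{n+1}]$. Its conditional relative entropy with respect to $\mathbb P$ is at most $\Lambda\theta^2\|x\|^2h$, where $\Lambda:=\frac12\sup\|\sigma^{-1}\|^2$.

Under $Q$,
$$X_{n+1}=(1-\theta h)x+G,\qquad G:=\int_{t_n}^{t_{n+1}}\mu(X_t)\,dt+\int_{t_n}^{t_{n+1}}\sigma(X_t)\,dW_t^Q.$$
Gronwall's lemma gives $\mathbb E_n^Qw(X_t)\le Cw(x)$ on this interval. Hence $\|\mathbb E_n^QG\|\le Ch\sqrt{w(x)}$ and $\mathbb E_n^Q\|G\|^2\le Chw(x)$. Therefore
$$\mathbb E_n^Qw(X_{n+1})\le(1+Ch)w(x)-\theta h\|x\|^2.\tag{A.11}$$

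On $\{g_n>0\}$, (A.10) follows from (A.9) and from (A.11) with $\theta=0$.

On $\{g_n\le0\}$ we have $\bar\zeta_n=0$. Jensen's inequality under $Q$ gives
$$-\beta^{-1}\log\chi_n\le\mathbb E_n^Qs_{n+1}+\beta^{-1}\Lambda\theta^2\|x\|^2h.$$
Choose $\theta:=\kappa\beta/(2\Lambda)$, so that $\theta h\le C\kappa^{10}\le1$. Then (A.8), (A.11) and $b\ge1$ give
$$s_n\le\kappa b(1+Ch)w(x)+h\Big(C\kappa+L\|x\|-\frac{\|x\|^2}{4\Lambda\kappa}\Big).$$
The bracket is at most $(C+\Lambda L^2)\kappa$, which proves (A.10).

Starting from $s_N=0$, we obtain $s_n\le C\kappa w(X_n)$. Hence
$$\max_n\mathbb Es_n\le C\kappa.\tag{A.12}$$

*Step 4: proof of (i).* Sum the identity $s_{n+1}^2-s_n^2=(s_{n+1}-s_n)^2+2s_n(s_{n+1}-s_n)$ over $n$. Using $s_N=0$, $s_n\ge0$, (A.9) and (A.12), we get
$$\sum_n\mathbb E(s_{n+1}-s_n)^2\le2\sum_n\mathbb E[s_n(e_n+h^2)]\le C\kappa.$$

Put $D_n:=s_{n+1}-s_n+\bar\zeta_n+e_n$. By (A.8), $\mathbb Ee^{-\beta D_n}\le1$. For every real $u$ we have $e^{-u}\ge1-u+\frac13(u^2\wedge1)$. Therefore
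$$\sum_n\mathbb E[D_n^2\wedge\beta^{-2}]\le\frac3\beta\sum_n\mathbb ED_n\le\frac3\beta\sum_n(\mathbb Ee_n+h^2)\le C\kappa^3.$$
Since $|\bar\zeta_n|\le\rho\le\beta^{-1}$,
$$|\bar\zeta_n|\le(|D_n|\wedge\beta^{-1})+|s_{n+1}-s_n|+e_n.$$
Squaring, summing and using (A.7) gives $\mathbb EH_N^2=\sum_n\mathbb E\zeta_n^2\le C\kappa$.

*Step 5: proof of (ii).* For a path $j$ from regime 1, let $\nu(j)$ count its switches from 2 to 1. Then
$$U_0^1(M)=\sum_n(r_n^1-\xi_n^1)+\max_j\Big\{\sum_{n:\,j_n=2}(g_nh-\zeta_n)-\delta\nu(j)\Big\}.\tag{A.13}$$
Let $\Gamma(\lambda)$ be this maximum with $\zeta=0$ and with $\lambda$ in place of $\delta$. As $\Gamma(\lambda)\ge0$, a maximizer for $\lambda\ge\delta/2$ has $\nu\le2T\|g\|_\infty/\delta$. So $\Gamma$ is $C$-Lipschitz on $[\delta/2,\infty)$.

We use a step approximation familiar from the theory of truncated variation [9]. Put $u:=\sqrt\kappa\le\delta/2$ and $\widehat H_0:=0$. Set $\widehat H_n:=H_n$ if $|H_n-\widehat H_{n-1}|>u/2$, and $\widehat H_n:=\widehat H_{n-1}$ otherwise. Then $|H-\widehat H|\le u/2$.

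The nonzero jumps of $\widehat H$ exceed $u/2$ in size, and they are increments of $H$ between successive stopping times. The total variation $V$ of $\widehat H$ therefore satisfies
$$\mathbb EV\le(2/u)\,\mathbb EH_N^2\le C\sqrt\kappa.$$
The set $\{n:j_n=2\}$ consists of at most $\nu(j)+1$ intervals, so
$$\Big|\sum_{n:\,j_n=2}\zeta_n\Big|\le u(\nu(j)+1)+V.$$
The maximum in (A.13) thus lies between $\Gamma(\delta+u)-u-V$ and $\Gamma(\delta-u)+u+V$. Taking expectations proves (ii).

*Step 6: proof of (iii).* We use the support theorem [2, Section I.8], applied after localization. It states that a uniformly elliptic diffusion stays, with positive probability, in any uniform neighborhood of a continuous path that begins at its starting point.

Choose $b>0$ such that the open sets $B_\pm:=\{\pm g>b\}$ are nonempty. Choose $0<\tau'<\tau<T/2$ such that
$$\min\{\delta,b(T-2\tau)\}-2\tau\|g\|_\infty\ge\tfrac{b\tau}2,\qquad b(\tau-\tau')-\tau'\|g\|_\infty\ge\tfrac{b\tau}2.$$
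Define
$$A:=\{X\in B_+\text{ on }[\tau',\tau]\},\quad F_+:=\{X\in B_+\text{ on }[\tau,T]\},\quad F_-:=\{X\in B_-\text{ on }[2\tau,T]\}.$$
By the support theorem,
$$p_0:=\mathbb E\big[1_A\min\{\mathbb P(F_+\mid\mathcal F_\tau),\,\mathbb P(F_-\mid\mathcal F_\tau)\}\big]>0,$$
and $p_0$ does not depend on $N$.

Let $\pi$ be any strategy from regime 1, and put $E:=\{\pi_n=1\text{ whenever }t_n\le\tau\}\in\mathcal F_\tau$.

- On $A\cap E\cap F_+$, the constant path 2 earns at least $b\tau/2-Ch$ more than $\pi$.
- On $E^c\cap F_-$, the strategy either pays $\delta$ or stays in regime 2 throughout $[2\tau,T]$. The constant path 1 then earns at least $b\tau/2-Ch$ more than $\pi$.

Everywhere else $U_0^1(0)\ge R(\pi)$. Hence $\Pi_N-Y_0^1\ge p_0(b\tau/2-Ch)$, which proves (iii).

*Step 7: positive tolerance.* Fix $N,K,Z$ and take any training sequence. For each member, define $\tilde\zeta$ and $\tilde S$ backward from $\tilde S_N=0$. Let $\tilde\Xi_n$ be $\Xi_n$ with $\tilde S_{n+1}$ in place of $S_{n+1}$, and set
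$$\tilde\zeta_n:=\zeta_n1_{\{g_n>0,\ \tilde\Xi_n\le e^{-N}\}}.$$
Obtain $\tilde S_n$ from (A.4) with $\tilde\zeta_n$ and $\tilde S_{n+1}$. This pair satisfies (A.6), so Steps 2–4 give $\sum_n\mathbb E\tilde\zeta_n^2\le C\kappa$.

Suppose that $\tilde S_{n+1}-S_{n+1}\to0$ in $L^2$ along the sequence. Then $\mathbb E\tilde\Xi_n^+\to0$ by (A.5). Also $\zeta_n1_{\{g_n\le0\}}\to0$ in probability, by (A.5) and Lemma 4.1. Fourth moments are bounded, so $\tilde\zeta_n-\zeta_n\to0$ in $L^2$. Hence $\tilde S_n-S_n\to0$ in $L^2$.

By induction, $\limsup\mathbb EH_N^2\le C\kappa$ along every training sequence. Thus (i) holds, with $2C$ in place of $C$, for all $\varepsilon_0$-solutions and some $\varepsilon_0>0$. Step 5 uses only (i), so (ii) follows too. ∎

**Proof of Corollary 4.7.** For $\delta=\infty$, (A.4) gives
$$S_n\le T\|g\|_\infty+\max_{m\ge n}(H_m-H_n).$$
The sequence $H$ samples a continuous martingale whose quadratic variation is at most $4TN^{2\alpha}$. By the Dambis–Dubins–Schwarz time change, the maximum is stochastically dominated, given $\mathcal F_{t_n}$, by $2\sqrt TN^\alpha|\mathcal N|$, with $\mathcal N$ standard normal. Therefore
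$$\mathbb E_nS_n\le CN^\alpha,\qquad\mathbb E_ne^{-\beta S_n}\ge C^{-1}N^{-\alpha}e^{-\beta(T\|g\|_\infty+1)}\ge e^{-C\beta}.$$
By Jensen's inequality given $\mathcal F_{t_{n+1}}$, the first estimate gives (A.5) with $CN^\alpha$ in place of $\delta$. The second gives $s_n\le C$ and $\chi_n\ge e^{-C\beta}$. These are the only uses of $S\le\delta$ in Steps 1–4 and 7.

In Step 5 every admissible path has $\nu=0$. The maximum in (A.13) then differs from its value at $\zeta=0$ by at most $2\max_n|H_n|$, and Doob's inequality gives (ii). Step 6 is unchanged. ∎
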